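# Fastest Inter-Cluster Consensus in Decentralized Federated Learning via Unequal Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the clustered decentralized federated learning (DFL) scheme of Zheng, Liu and Zhang, cluster heads gossip over a backhaul tree and weight each neighbor by its share of the data. The clustering therefore also determines the mixing matrix. We ask which shares make the heads agree fastest. For every tree, we show that the optimal consensus time lies between $\Gamma/\pi^2$ and $\Gamma$, where $\Gamma$ is given by a simple recursion in which cubes add at branch points. Both constants are sharp. Equal clusters lose a factor tending to four on a chain, and a factor proportional to the number of heads on a binary tree. We also determine the exact optimum over all backhauls of each hop diameter $D$. Consequently, every graph with $N$ vertices and diameter $D$ has algebraic connectivity at most $4\pi^2N/D^3$. This lowers a recently obtained constant of $3456$ to the best possible one.

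## I. Introduction

Decentralized federated learning (DFL) trains a shared model through exchanges between neighboring devices. Zheng, Liu and Zhang [1] recently proposed a two-tier wireless design. Devices aggregate gradients over the air at cluster heads, and the heads occasionally gossip over reliable links. The clusters minimize an aggregation-error statistic, and the links form a minimum spanning tree.

The gossip rule of [1] has an unusual feature: the weight given to a neighbor equals the fraction of all data held in that neighbor's cluster. Cluster sizes thus control the spectral gap, which governs the transient phase of decentralized training [2]. This dependence is not analyzed in [1]. It raises a basic question: *on a given backhaul, how should the data be divided among the heads, and how fast can they then agree?*

Work on fastest averaging does not answer this, because it tunes link weights independently and keeps node weights fixed [3]. Here one vector sets both, through the vertex-weighted Laplacian of Chung and Langlands [4]. The closest results concern the largest algebraic connectivity of a graph with $N$ vertices and diameter $D$. Wang, Kooij and Van Mieghem [5] reduced that problem to chains of cliques, solved it for $D\le4$, and searched numerically beyond. Chen, Li and Wang [6, Thm. 5.2] recently proved the general upper bound $3456N/D^3$.

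In this work, we (*a*) determine the optimal consensus time of every tree up to sharp constants, (*b*) find its exact asymptotics for trees with long unbranched stretches, and (*c*) solve the diameter problem for every $D$. The main tool replaces each link, without loss, by a continuous cable with a parabolic profile. We then extend to branched cables the Hölder argument for the strongest column [7], of which unbranched variants appear in [8]. The resulting designs obey the $3/2$-power branching rule that Rall introduced for dendrites [9].

## II. System Model and Preliminaries

### A. Inter-Cluster Gossip Model

Let $\mathcal H$ be a connected backhaul graph on $K\ge3$ heads, and let $p_k>0$ be the data share of head $k$. One exchange [1, Eq. (12)] applies $I-L_p$ to the heads' models, where
$$(L_pu)_k=\sum_{l\sim k}p_l(u_k-u_l).\tag{1}$$
This operator is self-adjoint, with norm and quadratic form
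$$\|u\|^2=\sum_kp_ku_k^2,\qquad \mathcal E(u)=\sum_{kl\in\mathcal H}p_kp_l(u_k-u_l)^2.$$
Let $\lambda(p)$ be its second smallest eigenvalue, and let $|p|=\sum_kp_k$. When $|p|=1$, the spectrum lies in $[0,1]$. One exchange then multiplies the worst-case disagreement by exactly $1-\lambda(p)$.

We define the *consensus time*, measured in exchanges, as
$$\mathcal T(\mathcal H,p)=\frac{|p|}{\lambda(p)}=\max_{u\text{ nonconstant}}\frac{\sum_{k<l}p_kp_l(u_k-u_l)^2}{\mathcal E(u)}.\tag{2}$$
It is invariant under scaling of $p$, so we allow unnormalized weights. Our goal is to determine
$$\mathcal T^*(\mathcal H)=\inf_{p>0}\mathcal T(\mathcal H,p).$$

We treat the shares as free variables and keep the rule (1) fixed. Our lower bounds hold for every clustering, but not for other mixing rules. Our designs optimize consensus alone and may increase the over-the-air error of [1].

### B. Preliminaries on Tree Backhauls

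Two elementary facts hold when $\mathcal H$ is a tree.

- **(F1) Every non-leaf $v$ has $p_v\ge\lambda(p)$.** Take a nonzero $u$ of weighted mean zero that vanishes at $v$ and is constant on each component of $\mathcal H-v$. Then $\mathcal E(u)\le p_v\|u\|^2$. This is Fiedler's argument [10].
- **(F2) Deleting a leaf does not decrease $\lambda$.** Extend a test vector to the leaf by its neighbor's value. The energy is unchanged, and $\min_c\|u-c\|^2$ does not decrease.

Let $\mathcal H^\circ$ be $\mathcal H$ without its leaves. As the leaf weights tend to zero, $L_p$ becomes block triangular. Its spectrum tends to that of $\mathcal H^\circ$, together with the weights of the leaves' neighbors. Combining this with (F1) and (F2) gives
$$\mathcal T^*(\mathcal H)=\min\{|p|:\ \lambda(p)\ge1,\ \ p_v\ge1\text{ whenever }v\text{ neighbors a leaf of }\mathcal H\},\tag{3}$$
where $p$ ranges over positive weights on $\mathcal H^\circ$. The condition on $\lambda$ is void if $\mathcal H^\circ$ is a single head. All feasible weights are at least one by (F1), so the minimum is attained.

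We also use the standard fact that the eigenvalues of a chain are simple, and that its second eigenvector is its only strictly monotone one.

## III. Cluster Sizing via Cubic Heights

### A. Cubic Load of a Tree

In a rooted tree, $v^-$ denotes the parent of $v$, and $\sum_c$ runs over the children of $v$. Define the *cubic height* by $r_v=0$ if $v$ has no children, and otherwise by
$$r_v=1+\Big(\sum_cr_c^3\Big)^{1/3}.\tag{4}$$
Deleting a link $ab$ leaves two trees $\mathcal H_a$ and $\mathcal H_b$, rooted at $a$ and $b$. The *cubic load* is
$$\Gamma(\mathcal H)=\min_{ab\in\mathcal H}\,(r_a^3+r_b^3).$$

**Algorithm 1: Cluster sizing on a backhaul tree.**

1. Compute $r_a$ and $r_b$ for all links by one upward and one downward pass.
2. Cut a link that attains $\Gamma$.
3. In the two rooted trees, set $p_v=r_v^3-\sum_cr_c^3$.
4. **Return** the shares $p/\Gamma$.

The algorithm uses $\mathcal O(K)$ arithmetic operations and cube roots. The weights telescope to $|p|=\Gamma$. Zero shares at the leaves are understood as limits, as in (3).

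### B. Sine-Squared Shares

A finer design suits trees with long stretches. Fix a root $o$ and a parameter $h\ge1$. Set $R_v=h$ at childless heads and $R_v^3=\sum_c(1+R_c)^3$ elsewhere. Starting from $\psi_o=\pi/2$ and $\phi_o=\psi_o/R_o$, define
$$\phi_v=\frac{\psi_{v^-}}{1+R_v},\qquad\psi_v=\psi_{v^-}-\phi_v=R_v\phi_v.$$
With $\sigma=\frac{\pi/(2h)}{\sin(\pi/(2h))}$, assign to every head the weight
$$p_v=\frac{\sigma^2\sin^2\psi_v}{2\phi_v^2}.\tag{5}$$
At each head with children, $\phi_v^{-3}=\sum_c\phi_c^{-3}$. Thus the $3/2$ powers of the amplitudes $\phi_v^{-2}$ add at branch points.

## IV. Performance Analysis and System Optimization

This section treats a prescribed tree first, and then all backhauls of a given diameter. Proofs are in the appendices.

### A. Consensus on an Arbitrary Tree

**Theorem 1.** Every tree $\mathcal H$ with $K\ge3$ satisfies
$$\frac{\Gamma(\mathcal H)}{\pi^2}\le\mathcal T^*(\mathcal H)\le\Gamma(\mathcal H),\tag{6}$$
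and Algorithm 1 achieves the upper bound. If any two heads of degree other than two are at least $m\ge2$ links apart, then
$$\mathcal T^*(\mathcal H)=\big(1+\mathcal O(m^{-2/3})\big)\frac{\Gamma(\mathcal H)}{\pi^2},\tag{7}$$
with an absolute implied constant. The design (5) achieves (7).

By (7), the lower constant in (6) is sharp. The upper constant is sharp even for large $\Gamma$. A center with $s$ legs of two links has $\Gamma\le(1+o(1))s$, whereas $\mathcal T^*\ge s+1$ by (F1).

The exact optimum on a particular tree is the value of a convex program.

**Proposition 1.** On a tree, $\log\mathcal T(\mathcal H,p)$ is convex in $(\log p_k)_k$.

### B. Diameter-Constrained Optimization

Let $T_D$ be the value of $\mathcal T^*$ for the chain with heads $0,\dots,D$. By (3), $T_2=1$ and $T_3=2$.

**Theorem 2.** Let $D\ge2$.

(*a*) For every connected $\mathcal H$ of hop diameter at least $D$ and every $p$,
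$$\mathcal T(\mathcal H,p)\ge T_D\ge\frac{D^3}{4\pi^2}+\frac D{12}.$$

(*b*) For $D\ge4$, there are unique $\phi_1,\dots,\phi_D\in(0,\pi/2)$ and $f>0$ such that, with $t_k=\tan\phi_k$ and $t_0=t_{D+1}=0$,
$$\sum_{k=1}^D\phi_k=\pi,\qquad f\,t_k(t_{k-1}+t_k)(t_k+t_{k+1})=1+t_k^2\quad(1\le k\le D).\tag{8}$$
Then $T_D=f\sum_kt_k$, and the unique minimizer in (3) is
$$p_k=f\,(t_k+t_{k+1})\sin^2(\phi_1+\dots+\phi_k).\tag{9}$$

(*c*) With $n=D+4-2\sqrt3$,
$$T_D=\frac{n^3}{4\pi^2}+\frac n{12}+\mathcal O(1).$$

In [1], no link is longer than a reach limit $\tau$. If two heads are a distance $\ell>\tau$ apart, part (*a*) gives
$$\mathcal T(\mathcal H,p)\ge\frac{(\ell/\tau)^3}{4\pi^2}.$$
This holds for every budget, number of heads and clustering.

**Corollary 1.** Let $a_{\max}(N,D)$ be the largest algebraic connectivity of a graph with $N$ vertices and diameter $D\ge2$. Then
$$a_{\max}(N,D)\le\frac N{T_D}<\frac{4\pi^2N}{D^3}.$$
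For each fixed $D$, $a_{\max}(N,D)/N\to1/T_D$ as $N\to\infty$. If $D\to\infty$ and $N/D\to\infty$, then $a_{\max}(N,D)\sim4\pi^2N/D^3$.

## V. Numerical Results

The values below are evaluations of closed forms.

**Chains.** Equal shares on $K=D+1$ heads give $\mathcal T=K/(4\sin^2\frac\pi{2K})\sim K^3/\pi^2$. For comparison, take $p_k=\sin^2k\theta$ for $1\le k\le K$, with $\theta=\pi/(K+1)$. The increasing vector $u_k=-\cot k\theta$ satisfies
$$(L_pu)_k=\frac{\sin\theta}{\sin k\theta}\big(\sin(k-1)\theta-\sin(k+1)\theta\big)=2\sin^2\theta\;u_k.$$
Hence these shares give
$$\mathcal T=\frac{K+1}{4\sin^2\theta}\sim\frac{K^3}{4\pi^2}.\tag{10}$$

| $D$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Equal shares | 3 | 6.83 | 13.09 | 22.39 | 35.34 |
| Design (10) | 2 | 3.62 | 6 | 9.30 | 13.66 |
| Optimum $T_D$ | 1 | 2 | 3 | 5 | 7.83 |
| $n^3/(4\pi^2)+n/12$ | 0.62 | 1.41 | 2.74 | 4.76 | 7.62 |

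For $D=5$, the solution of (8) is $t=(1,\frac12,\frac34,\frac12,1)$ with $f=\frac43$. For $D=6$, symmetry reduces (3) to the weights $(1,\frac c{c-1},c,\frac c{c-1},1)$. The best choice is $c=1+\sqrt2$, so $T_6=5+2\sqrt2$.

**Binary trees.** On a complete binary tree, (4) gives $\Gamma=\Theta(K)$, so $\mathcal T^*=\Theta(K)$. For equal shares, test (2) with $0$ at the root and $\pm1$ on its two subtrees. This gives $\mathcal T\ge(K-1)^2/2$, a loss of order $K$.

## VI. Conclusions

We determined how fast cluster heads can agree when data shares serve as mixing weights. On a tree, the answer is the cubic load up to a sharp factor of $\pi^2$. For a given diameter, it is the value of an explicit recurrence, which also gives the sharp bound on algebraic connectivity. Optimizing consensus time jointly with over-the-air error remains open.

## Appendix A: Lower Bounds

**Lemma 1.** Let $\alpha,\beta>0$ with $\max(\alpha,\beta)\ge1$, and put
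$$P(x)=\alpha(1-x)+\beta x-\tfrac12x(1-x).$$
Then $P>0$ on $[0,1]$ and $\int_0^1P=\frac{\alpha+\beta}2-\frac1{12}$. Every Lipschitz $U$ satisfies
$$\int_0^1(P^2U'^2-PU^2)\ge\alpha\beta\big(U(1)-U(0)\big)^2-\frac{\alpha U(0)^2+\beta U(1)^2}2.$$

*Proof.* The first two claims are immediate. Since $P''=1$,
$$P^2U'^2-PU^2=\big((PU)'\big)^2-(PP'U^2)'.$$
The first term on the right integrates to at least $(\beta U(1)-\alpha U(0))^2$. Substitute $P'(0)=\beta-\alpha-\frac12$ and $P'(1)=\beta-\alpha+\frac12$ in the boundary term and expand. ∎

On a finite rooted metric tree, define the cubic height $r(x)$ as follows. It vanishes at the tips and grows at unit rate toward the root. Its cubes add at junctions, including the root.

**Lemma 2.** Let $P$ be positive and continuous on each closed edge of a metric tree with root $o$. Suppose that $\int P^2U'^2\ge\int PU^2$ for all Lipschitz $U$ with $U(o)=0$. Then $M:=\int P\ge r(o)^3/\pi^2$.

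*Proof.* Derivatives point away from the root. Let $S(x)$ be the integral of $P$ beyond $x$, and put
$$y(x)=\exp\Big(-\int_o^xP/S\Big),\qquad\omega=S/y.$$
The function $y$ decreases continuously from $1$ to $0$ on every root-to-tip path. The function $\omega$ is constant on edges and additive at junctions. Hence its values sum to $M$ on almost every level set of $y$.

Define $\psi\in[0,\pi/2]$ by $y=(2\psi-\sin2\psi)/\pi$, and let $w=\omega\sin^2\psi$. Since $P=\omega|y'|=\frac4\pi w|\psi'|$,
$$\int\frac{w'^2}P=\pi\int\omega\cos^2\psi\,|\psi'|=\frac{\pi^2M}4,\qquad A:=\int\frac{w^2}{P^2}=\frac{\pi^2}{16}\int|\psi'|^{-2}.$$
Take $U'=w/P^2$ and $U(o)=0$. The function $w$ is additive at junctions and vanishes at the tips. Integration by parts, Cauchy–Schwarz and the hypothesis therefore give
$$A=-\int w'U\le\Big(\frac{\pi^2M}4\int PU^2\Big)^{1/2}\le\Big(\frac{\pi^2MA}4\Big)^{1/2}.$$
Thus $\int|\psi'|^{-2}\le4M$.

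We claim that the integral of $|\psi'|^{-2}$ beyond $x$ is at least $r(x)^3/\psi(x)^2$, read as zero at a tip. Argue by induction from the tips. Both sides add at junctions. An edge of length $\ell$ on which $\psi$ changes by $\delta$ contributes at least $\ell^3/\delta^2$, by Jensen's inequality. Hölder's inequality then gives
$$\frac{\ell^3}{\delta^2}+\frac{r^3}{\psi^2}\ge\frac{(\ell+r)^3}{(\delta+\psi)^2},$$
which proves the claim. At the root, it yields $4r(o)^3/\pi^2\le4M$. ∎

**Lower bound in Theorem 1.** Scale $p$ so that $\lambda(p)=1$. We choose a link in the manner of [11]. Call a component of $\mathcal H-v$ *slow* if it supports a vector with $\mathcal E(u)<\|u\|^2$. Two slow components at the same $v$ would force $\lambda<1$, by the min–max principle.

Let each head point to its neighbor in the slow component, or to any neighbor if there is no such component. There are $K$ pointers and $K-1$ links, so two heads $a,b$ point to each other. Then $\mathcal E(u)\ge\|u\|^2$ for every $u$ supported on $\mathcal H_a\setminus\{a\}$, and likewise for $b$.

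For each $v\in\mathcal H_a$ with children, take a unit segment carrying the profile of Lemma 1, with $\alpha=p_v$ and $\beta=\sum_cp_c$. Here $\alpha\ge1$ by (F1). Attach the segments of its children at the far end. The resulting metric tree has cubic height $r_a$, and $\int P$ is at most the weight of $\mathcal H_a$.

Given $U$ vanishing at the root, put $u_a=0$. For each other head of $\mathcal H_a$, let $u$ be the value of $U$ at the far end of its parent's segment. Set $u=0$ on $\mathcal H_b$. Now sum Lemma 1 over the segments. Each term $p_vu_v^2/2$ occurs at most twice, so
$$\int(P^2U'^2-PU^2)\ge\mathcal E(u)-\|u\|^2\ge0.$$
By Lemma 2, $\mathcal H_a$ has weight at least $r_a^3/\pi^2$. This is trivial if $a$ has no children. Adding the same bound for $b$ gives $|p|\ge\Gamma/\pi^2$. ∎

**Proof of Theorem 2(*a*).** Group the heads by hop distance from an endpoint of a diameter, merging all distances of at least $D$. Give the chain the total weights of these groups. For vectors constant on groups, the numerator in (2) equals that of the chain, and the denominator is no larger. Hence $\mathcal T(\mathcal H,p)\ge T_D$.

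Next, take any positive weights on the chain with $\lambda=1$. By (F1), Lemma 1 applies to each link. It gives a profile on $[0,D]$ with $\int P\le|p|-D/12$. Moreover, $\int(P^2U'^2-PU^2)\ge0$ whenever $\sum_kp_kU(k)=0$.

By min–max, the second Neumann eigenvalue of $-(P^2U')'=\Lambda PU$ is at least one. By Sturm's theorem, its eigenfunction has a single zero $x_0$. It is therefore the ground state on each side under the condition $U(x_0)=0$. Lemma 2 with root $x_0$ gives
$$\int P\ge\frac{x_0^3+(D-x_0)^3}{\pi^2}\ge\frac{D^3}{4\pi^2}.\qquad∎$$

## Appendix B: Upper Bounds

We use a standard Hardy-type criterion.

**Lemma 3.** On a tree with root $o$, suppose that $g_o\ge0$ and that positive numbers $g_v,w_v$ satisfy
$$p_vg_v+\sum_cw_c\le w_v\le p_vp_{v^-}(g_v-g_{v^-})\qquad(v\ne o).\tag{11}$$
Then $\lambda(p)\ge1$.

*Proof.* If $u_o=0$, Cauchy–Schwarz along the path from $o$ to $v$ gives
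$$u_v^2\le g_v\sum_{x\in(o,v]}\frac{(u_x-u_{x^-})^2}{g_x-g_{x^-}}.$$
Multiply by $p_v$ and sum over $v$. The sum of $p_vg_v$ over the subtree at $x$ is at most $w_x$, so $\|u\|^2\le\mathcal E(u)$. Min–max completes the proof. ∎

**Upper bound in (6).** Let $ab$ attain $\Gamma$, with $r_a\ge r_b$, and work on $\mathcal H^\circ$. Write $\nu_v=r_v-1$. Algorithm 1 gives $p_v=3r_v\nu_v+1\ge r_v^2\ge1$.

In each of the two rooted trees, start with $g=1$ at the root. Set $g_c=g_vr_v/\nu_v$ for each child $c$ of $v$, and $w_v=\frac32r_v^3g_v$. The left inequality in (11) follows from
$$p_v\le\tfrac32(\nu_v+1)(2\nu_v+1)=\tfrac32\big(r_v^3-r_v\nu_v^2\big).$$
The right inequality follows from $g_c-g_v=g_c/r_v$ and $p_cp_v/r_v\ge3r_c^2\nu_v\ge3r_c^3$.

Now make $a$ the overall root and reset $g_a=0$, which preserves these inequalities. If $b\in\mathcal H^\circ$, we still need $w_b\le p_ap_b$. When $r_b\ge2$, this follows from $p_ap_b\ge r_b^4$. Otherwise $r_b=1$, the head $b$ has no children in $\mathcal H^\circ$, and we may take $w_b=p_b=1$. Thus $p$ is feasible in (3). ∎

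**Proof of (7).** For the design (5), take
$$g_v=\cot\psi_v,\qquad w_v=\frac{\sigma^3}{4\phi_v^3}\sin\psi_v\sin(\psi_v+\phi_v).$$
We have $\phi_{v^-}\le\phi_v\le\pi/(2h)$, and hence $\sigma\sin\phi_v\ge\phi_v$. Additivity of $\phi^{-3}$ gives
$$\sum_cw_c\le\frac{\sigma^3}{4\phi_v^3}\sin\psi_v\sin(\psi_v-\phi_v).$$
This also holds at childless heads, because $h\ge1$. Subtracting it from $w_v$ gives the left inequality in (11). The right inequality follows from
$$p_vp_{v^-}(g_v-g_{v^-})=\frac{\sigma^4\sin\psi_v\sin\psi_{v^-}\sin\phi_v}{4\phi_v^2\phi_{v^-}^2}\ge w_v.$$

For $v\ne o$, we have $p_v\le\frac12\sigma^2\phi_v^{-3}\int_{\psi_v}^{\psi_{v^-}}\sin^2\psi\,d\psi$. At almost every angle, the coefficients $\phi_v^{-3}$ of the intervals containing it sum to at most $\phi_o^{-3}$. Including the weight of the root,
$$\mathcal T(\mathcal H,p)\le|p|\le\sigma^2(R_o^3+2R_o^2)/\pi^2.\tag{12}$$

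Let $ab$ be as above, and put $\kappa=(m+h)/(m-1)$. We claim that $R_v\le\kappa r_v+h$ within $\mathcal H_a$ and $\mathcal H_b$. This holds at childless heads, and $R_v-\kappa r_v$ drops by $\kappa-1$ at each one-child head. If $v$ has several children, each child $c$ begins a run of at least $m-1$ one-child heads. Hence $1+R_c\le\kappa r_c$, so $R_v\le\kappa r_v$. This proves the claim.

Rooting the whole tree at $o=a$ now gives $R_o\le\kappa\Gamma^{1/3}+2h+1$. Cubic height is at least ordinary height, so $\Gamma^{1/3}\ge(m-1)/2$. Since $\sigma=1+\mathcal O(h^{-2})$, the choice $h=m^{1/3}$ in (12), together with (6), proves (7). ∎

**Proof of Corollary 1.** For $p\equiv1$, $L_p$ is the graph Laplacian, so Theorem 2(*a*) gives the upper bound.

Conversely, following [5], replace head $k$ of a chain by a clique of size $N_k$, and join consecutive cliques completely. The Laplacian eigenvalues are those of (1) with $p_k=N_k$, together with numbers of the form $N_{k-1}+N_k+N_{k+1}$. By (F1), the algebraic connectivity is $\lambda(p)$. For fixed $D$, rounding nearly optimal positive shares proves the first limit.

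For growing $D$, fix $\delta>0$. Take the design (10) with $D+1+2\lceil\delta D\rceil$ heads, and delete $\lceil\delta D\rceil$ heads at each end. By (F2),
$$\mathcal T\le\big((1+2\delta)^3+o(1)\big)D^3/(4\pi^2).$$
All remaining shares are at least $c(\delta)/D$ for some $c(\delta)>0$. Rounding them to multiples of $1/N$ changes each share, and hence (2), by a factor $1+o(1)$. Finally, let $\delta\to0$. ∎

## Appendix C: The Exact Optimum

**Proof of Proposition 1.** On a tree, the differences of $u$ across links are free coordinates. Let $B$ map them to all pairwise differences. By (2),
$$\mathcal T=\|e^{X(z)}Be^{-Y(z)}\|_{\rm op}^2,\qquad z=\log p,$$
where $X$ and $Y$ are diagonal with entries $(z_k+z_l)/2$. Imaginary shifts of $z$ introduce only unitary factors. Hadamard's three-lines theorem therefore makes the logarithm of this norm convex on every real line. Related scaling results appear in [12]. ∎

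**Proof of Theorem 2(*b*).** *Necessity.* Let $(p_1,\dots,p_{D-1})$ minimize (3). Scaling $p$ up makes all three constraints strict, so there are multipliers $\eta_0,\eta_1,\eta_2\ge0$ with
$$1=\eta_0\,\partial_k\lambda+\eta_1\mathbf 1_{k=1}+\eta_2\mathbf 1_{k=D-1}.\tag{13}$$
The case $k=2$ gives $\eta_0>0$, so $\lambda=1$. Let $u$ be the increasing eigenvector with $\|u\|^2=\eta_0$. Then
$$\eta_0\,\partial_k\lambda=\sum_{l\sim k}p_l(u_k-u_l)^2-u_k^2.$$
For $2\le k\le D-2$, condition (13) and the eigenvalue equation are together equivalent to the pair
$$p_{k\pm1}(u_{k\pm1}-u_k)(u_{k\pm1}-u_{k\mp1})=1+u_ku_{k\mp1}.\tag{14}$$
At $k=1$, they read $p_2(u_2-u_1)=-u_1$ and $\eta_1=1+u_1u_2$. The latter is positive by (14), so $p_1=1$. Likewise $p_{D-1}=1$.

Write $u_k=-\cot\psi_k$ with $\psi_k\in(0,\pi)$, and set $\psi_0=0$ and $\psi_D=\pi$. Put $\phi_k=\psi_k-\psi_{k-1}$ and $\phi_0=\phi_{D+1}=0$. Then
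$$u_k-u_l=\frac{\sin(\psi_k-\psi_l)}{\sin\psi_k\sin\psi_l},\qquad1+u_ku_l=\frac{\cos(\psi_k-\psi_l)}{\sin\psi_k\sin\psi_l}.$$
By (14) and $u_1<0<u_{D-1}$, all of $\phi_1,\dots,\phi_D$ lie in $(0,\pi/2)$. Define
$$F(\alpha,\beta)=\frac{\sin\beta\,\sin(\alpha+\beta)}{\cos\alpha}=\frac{\tan\beta\,(\tan\alpha+\tan\beta)}{1+\tan^2\beta}.$$
Equations (14), the two end eigenvalue equations, and $p_1=p_{D-1}=1$ are exactly
$$\frac{\sin^2\psi_j}{p_j}=F(\phi_{j-1},\phi_j)=F(\phi_{j+2},\phi_{j+1}),\qquad1\le j\le D-1.\tag{15}$$
Multiply the second equality by $t_j+t_{j+1}$. It then says that $t_k(t_{k-1}+t_k)(t_k+t_{k+1})/(1+t_k^2)$ is independent of $k$. Calling this value $1/f$ gives (8) and (9). Finally,
$$|p|=f\sum_kt_k(\sin^2\psi_{k-1}+\sin^2\psi_k)=f\sum_k\Big(t_k-\frac{\sin2\psi_k-\sin2\psi_{k-1}}2\Big)=f\sum_kt_k.$$

*Sufficiency.* Given a solution of (8), define $p$ by (9). Then (15) holds, and the steps above reverse. In particular, $u$ is an increasing eigenvector, so $\lambda=1$, and (13) holds with positive multipliers.

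Multiplying (13) by $p_k$ and summing gives $|p|=\eta_0+\eta_1+\eta_2$. Thus a convex combination of the gradients of
$$\log\frac{|p|}\lambda,\qquad\log\frac{|p|}{p_1},\qquad\log\frac{|p|}{p_{D-1}}$$
vanishes. These functions are convex in $\log p$ and are equal at our point. The point therefore minimizes their maximum, and so solves (3).

*Uniqueness.* Suppose there are two distinct minimizers. Their coordinatewise geometric mean has end weights one and total weight below $T_D$. By Proposition 1, it also has $|p|/\lambda\le T_D$. Rescaling it to total weight $T_D$ gives a minimizer with $p_1>1$, a contradiction. The unique weights determine $u$ through (13), and hence the angles. ∎

**Proof of Theorem 2(*c*).** Subtract both values of $F$ in (15) from one, and multiply by $1-t_jt_{j+1}$. This shows that
$$(1-t_{k-1}t_k)(1-t_kt_{k+1})=C(1+t_k^2),\qquad1\le k\le D,\tag{16}$$
with $C$ independent of $k$. Some three consecutive angles are $\mathcal O(1/D)$, so $C=1+\mathcal O(D^{-2})$. Assume that $D$ is large. Starting from $t_0=0$, every factor $1-t_kt_{k+1}$ then lies in $(0,1]$. Hence $C(1+t_k^2)\le1$.

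Define $\epsilon\in(0,1)$ by $(1-\epsilon)^2=C(1+\epsilon)$, and put $x_k=t_k/\sqrt\epsilon$. Then $\epsilon=\mathcal O(D^{-2})$ and $x_k^2\le3+\mathcal O(\epsilon)$. Expanding (16) gives
$$x_k(x_{k-1}+x_k+x_{k+1})=3+\mathcal O(\epsilon).$$
For $1\le k\le D$, this implies first $x_k\ge0.7$ and then $x_k\le1.5$. The constant sequence $x\equiv1$ solves (16) exactly, so the expansion has the sharper form
$$x_{k-1}+x_k+x_{k+1}-\frac3{x_k}=\mathcal O\Big(\epsilon\max_{|j-k|\le1}|x_j-1|\Big).\tag{17}$$
Since $1+3/x_k\ge3$, it follows that $|x_k-1|\le\frac25(|x_{k-1}-1|+|x_{k+1}-1|)$. The maximum principle gives
$$|x_k-1|\le2^{-k}+2^{k-D-1}.\tag{18}$$

The limiting recurrence has a product solution known from planar map enumeration [13]. With $\zeta=\sqrt3-2$ and $s_k=1-\zeta^k$, set
$$\xi_k=\frac{s_ks_{k+3}}{s_{k+1}s_{k+2}}=1+(\zeta-\zeta^{-1})\Big(\frac1{s_{k+1}}-\frac1{s_{k+2}}\Big).$$
Using $1+\zeta+\zeta^2=-3\zeta$, we obtain for $k\ge1$
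$$\xi_{k-1}+\xi_k+\xi_{k+1}=3+\frac{3\zeta^k(1-\zeta)(1-\zeta^2)}{s_ks_{k+3}}=\frac3{\xi_k}.$$
Moreover, $\xi_0=0$ and $0<\xi_k<1.5$ for $k\ge1$. Telescoping gives $\sum_{k\ge1}(\xi_k-1)=2-\sqrt3$.

Let $e_k=x_k-\xi_k$. Since $1+3/(x_k\xi_k)\ge7/3$, equations (17) and (18) give
$$\tfrac73|e_k|\le|e_{k-1}|+|e_{k+1}|+\mathcal O(\epsilon2^{-k}),\qquad1\le k\le\lceil D/2\rceil.$$
Here $e_0=0$, and $e_{\lceil D/2\rceil+1}$ is exponentially small. Summing over this range yields $\sum|e_k|=\mathcal O(D^{-2})$. The same argument applies at the other end, so
$$\sum_{k=1}^Dx_k=n+\mathcal O(D^{-2}).$$

Put $\phi=\arctan\sqrt\epsilon$. Then $\phi_k-\phi=\phi\,(x_k-1)(1+\mathcal O(\epsilon))$, and summing gives $\pi/\phi=n+\mathcal O(D^{-2})$. Equation (8) at the middle index gives $f=\frac{1+\epsilon}{4\epsilon^{3/2}}\big(1+\mathcal O(2^{-D/2})\big)$. Consequently,
$$T_D=f\sqrt\epsilon\sum_kx_k=\frac{n+\mathcal O(D^{-2})}{4\sin^2\phi}=\frac{n^3}{4\pi^2}+\frac n{12}+\mathcal O(1).\qquad∎$$
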